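# THE MEMORY COST OF NORMAL SUPPORT IMBALANCE: SHARP DWELL-TIME THRESHOLDS FOR REFERENCE-BASED ANOMALY DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reference-based anomaly detectors raise false alarms in normal regimes that their stored references cover poorly. We determine how much memory it takes to prevent this when the regimes and their change points are hidden. Suppose that $M$ references could hold every regime to false-positive rate $\alpha$. At twice the radius, we require a rate below $\beta>\alpha$ on all but a $1/R$ fraction of the training time. Every construction that ignores temporal order, including clustering and coreset selection, needs $\Omega(MR)$ references, even with two regimes. Temporal order reduces this cost exponentially. If regimes persist for $D$ windows and the stream is polynomially long, the optimal memory is

$$M\left(1+R\,e^{-D\operatorname{arccosh}(2\beta/\alpha-1)}\right)$$

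up to a factor polylogarithmic in $R$, and a polynomial-time algorithm attains it. On streams of length $R^{1+o(1)}$, the sharp exponent is instead the divergence $\mathrm{KL}(\beta\|\alpha)$, and a one-pass algorithm attains it. The results assume independent windows given the regime schedule. They hold in any separable metric space, for any number of arbitrarily overlapping regimes.

## 1 INTRODUCTION

Many normal-only anomaly detectors compress their training data into a small reference set and score a query by its distance from that set (Roth et al., 2022; Park & Kang, 2026). Anonymous (2027) showed that this design can treat legitimate operating regimes unequally, and named the effect *Normal Support Imbalance*. In their controlled study, a regime outnumbered 20:1 obtains a tenth of the memory, and their calibration method, CSNC, removes only a fifth of the resulting false-positive disparity. They leave better reference construction to future work.

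With regime labels, one could give each regime the references it needs, however rarely it occurs. Without labels, a rare regime looks like one of many small clusters in the tail of a common regime. The detector must accept the former but cannot afford to store all of the latter. How much memory does it take to protect every normal regime without knowing the regimes?

In a time series, observations from a rare regime arrive together, whereas tail observations are scattered. We quantify the value of this information in terms of the *dwell time* $D$, the number of consecutive windows for which a regime is guaranteed to persist. The natural way to use it is to store a window whenever false alarms arrive in a burst. We prove that this strategy has the optimal exponent on short streams.

On long streams, much shorter dwell times suffice. The critical dwell time then depends on the two false-positive levels only through their ratio. It can therefore be so short that a typical visit to a poorly covered regime contains no false alarm at all.

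Our contributions are as follows:

- **The cost of ignoring time.** Every order-blind construction needs memory linear in the imbalance ratio $R$, even on streams with one change point (Theorem 1). With enough data, a one-pass rule handles those streams with memory independent of $R$.
- **The memory law.** For long streams, we determine the optimal memory for every $M$, $R$ and $D$, up to a polylogarithmic factor (Theorem 2). The algorithm uses signed Chebyshev weights and never estimates a regime or a change point.
- **Two sharp thresholds.** We also determine the optimal exponent for short streams (Theorem 3). The polynomial cost of imbalance disappears at dwell time $\log R/\operatorname{arccosh}(2\beta/\alpha-1)$ on long streams, and at $\log R/\mathrm{KL}(\beta\|\alpha)$ on short ones (Corollary 1).

## 2 PROBLEM FORMULATION

### 2.1 Reference-Based Anomaly Detection

A fixed encoder maps temporal windows into a separable metric space $(\mathcal X,d)$. The training stream consists of independent embeddings $X_1,\dots,X_T$ with $X_t\sim P_t$. The *schedule* $(P_1,\dots,P_T)$ is deterministic and unknown, and its distinct values are the normal *regimes*.

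A *reference* is a finite set $S\subset\mathcal X$. Under a shared threshold $\tau$, it raises an alarm at $x$ when $d(x,S)>\tau$, where $d(x,\emptyset)=\infty$. Its false-positive rate on fresh data from the regime active at time $t$ is

$$\mathrm{FPR}_t(S,\tau)=P_t\{x:d(x,S)>\tau\}.$$

### 2.2 Normal Support Imbalance

Fix a radius $r>0$ and levels $0<\alpha<\beta<1$. A schedule is *admissible* if it has two properties.

1. **Dwell time $D$.** The times $1,\dots,T$ split into intervals, called *runs*, each of length at least $D$, on which $P_t$ is constant. The run boundaries are not observed.
2. **Oracle memory $M$.** Some $S^\star$ with $|S^\star|\le M$ has $\mathrm{FPR}_t(S^\star,r)\le\alpha$ for all $t$.

Nothing is assumed about the part of each regime that $S^\star$ misses.

Our references will be observed windows, so we allow them threshold $2r$, as is usual for center-based clustering. We say that $S$ *accepts* $x$ if $d(x,S)\le2r$, and write $q_t(S)=\mathrm{FPR}_t(S,2r)$. Given an imbalance ratio $R$, we call $S$ *balanced* if

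$$\#\{t:q_t(S)\ge\beta\}<T/R. \tag{1}$$

A balanced reference has false-positive rate below $\beta$ in every regime that occupies at least a $1/R$ share of the stream.

### 2.3 The Memory Cost of Imbalance

A *rule* maps the stream to a reference. It may be randomized and may use $r,\alpha,\beta,M,R,D$. It *succeeds with memory $s$* if it always returns at most $s$ points and, for every admissible schedule, returns a balanced reference with probability at least $3/4$. Let $\mathrm{Mem}=\mathrm{Mem}(T,D,R,M)$ be the least $s$ for which such a rule exists on every separable metric space. A rule is *order-blind* if permuting the stream does not change the law of its output.

Throughout, we assume

$$M\ge2,\qquad R\ge4,\qquad T\ge T_0:=\frac{32D^2(M+3)R}{\beta-\alpha}. \tag{2}$$

We write $C$ for constants that depend only on $\alpha$ and $\beta$, and set

$$\kappa=\operatorname{arccosh}\Big(\frac{2\beta}{\alpha}-1\Big),\qquad I=\beta\log\frac\beta\alpha+(1-\beta)\log\frac{1-\beta}{1-\alpha},\qquad \omega=\log\frac{\beta(1-\alpha)}{\alpha(1-\beta)}.$$

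## 3 METHOD

### 3.1 Framework Overview

Both constructions grow a reference one window at a time. They judge a rejected window by whether its temporal neighbors are also rejected. *Burst Admission* counts those rejections. *Chebyshev Selection* combines them into a signed weight that becomes informative after averaging over the stream. Appendix A gives the procedures and their parameters.

### 3.2 Burst Admission

Burst Admission inspects a sparse random collection of disjoint blocks of $D$ consecutive windows. If the current reference rejects at least $\max\{1,\lfloor\beta D\rfloor\}$ windows of a block, one of the rejected windows is stored, chosen uniformly.

A stored window that lies in an oracle ball of radius $r$ covers that whole ball, so this can happen at most $M$ times. Bursts made entirely of tail observations waste memory, but they occur with probability at most $Ce^{-ID}$.

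### 3.3 Chebyshev Selection

Let $U_t(S)=\mathbb I[d(X_t,S)>2r]$. Within a run, a product of affine functions of distinct indicators $U_t$ is an unbiased estimate of a polynomial in the false-positive rate. We use a polynomial that stays small on $[0,\alpha]$ and grows at the Chebyshev rate beyond it.

Choose an odd block length $w=2m+1\le D$ and a level $a$ slightly above $\alpha$, and put $x(q)=4q/a-2$. For nodes $y_1,\dots,y_m\in[-2,2]$, define

$$b_t(S)=\prod_{i=1}^m\big(x(U_{t+2i-1}(S))-y_i\big)\big(x(U_{t+2i}(S))-y_i\big), \tag{3}$$

with time indices taken modulo $T$. The algorithm repeatedly adds the candidate $c$ with the largest weighted gain

$$\widehat G(c\mid S)=\frac1T\sum_{t=1}^Tb_t(S)\big(U_t(S)-U_t(S\cup\{c\})\big). \tag{4}$$

When the runs have length $w$, all but one block per run straddles a change point. A straddling block can have an exponentially large negative mean weight. Two features of Eq. 3 control these blocks.

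First, each node is used at two adjacent times. The mean weights of the blocks starting in one run then add up to a sum of squares (Lemma 2). Second, the nodes are ordered so that a change point inside a block costs only a polynomial factor in $w$ (Lemma 1).

### 3.4 Theoretical Properties and Complexity

Proofs appear in Appendix B. All lower bounds already hold on the real line.

**Order-blind references.** Once the encoder is fixed, $k$-means, farthest-point coresets and uniform subsampling are order-blind. No choice of clustering objective avoids the following bound.

**Theorem 1 (Cost of ignoring time).** *An order-blind rule that succeeds with memory $s$ has*

$$s\ge\frac{\alpha(1-\beta)}8\,(M-1)R.$$

*This holds even if the rule is only required to succeed on schedules with two runs, each of length at least $T/R$.*

**Long streams.** Our main result determines the memory cost when temporal order is used optimally.

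**Theorem 2 (Memory law).** *For every $T\ge T_0$,*

$$\mathrm{Mem}\ \ge\ \frac M{256}\big(1+Re^{-\kappa D}\big). \tag{5}$$

*If also $T\ge CM^3R^C$, then Chebyshev Selection gives*

$$\mathrm{Mem}\ \le\ C\min\{D,\log R\}^{11}\,M\big(1+Re^{-\kappa D}\big). \tag{6}$$

For fixed $D$, the two bounds match up to a constant. For a fixed memory budget, each additional window of dwell time multiplies the tolerable imbalance by roughly $e^\kappa$.

**Short streams.** Signed weights need a long stream to average out. On a stream of nearly linear length in $R$, counting bursts has the optimal exponent.

**Theorem 3 (Memory on short streams).** *For every $T\ge T_0$, Burst Admission gives*

$$\mathrm{Mem}\le CDM\big(1+Re^{-ID}\big). \tag{7}$$

*If $D\ge(1+\epsilon)I^{-1}\log R$ for some $\epsilon>0$, it gives $\mathrm{Mem}\le C_\epsilon M$, where $C_\epsilon$ depends only on $\alpha,\beta,\epsilon$. Conversely, with $h=T/(DR)$,*

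$$\mathrm{Mem}\ \ge\ \frac{R}{4096\,h}\exp\Big(-ID-\omega\sqrt{\tfrac D2\log(64h)}\Big). \tag{8}$$

**Corollary 1 (Sharp dwell-time thresholds).** *Fix $\alpha,\beta,M$ and $c>0$. Let $R\to\infty$ with $D=\lceil c\log R\rceil$ and $T\ge T_0$. Then*

$$\frac{\log\mathrm{Mem}}{\log R}\longrightarrow\begin{cases}(1-cI)_+&\text{if }T=R^{1+o(1)},\\[2pt](1-c\kappa)_+&\text{if }T\ge CM^3R^C.\end{cases}$$

The second case follows from Eqs. 5 and 6. The first follows from Eqs. 7 and 8 and $\mathrm{Mem}\ge1$, because $\log h=o(\log R)$.

**Complexity.** Burst Admission makes one pass, holds $D$ windows besides the reference, and computes at most $T|S|$ distances. Chebyshev Selection with candidate set $\mathcal C$ takes at most $|\mathcal C|+1$ rounds of $\mathcal O(T(|\mathcal C|+w))$ operations. Inference is ordinary nearest-reference scoring under one shared threshold.

## 4 CONTROLLED SUPPORT-IMBALANCE ANALYSIS

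This section illustrates the theorems analytically. We report no experiments.

**Two regimes.** The instance behind Theorem 1 has a central point and $J\ge\alpha R/4$ groups of $M-1$ outlying points. One group is the rare regime, and the others form the tail of the dense regime. All groups have the same pooled frequency, so an order-blind rule must cover a constant fraction of them. The oracle stores the center and one group. In temporal order, the rare group appears as a single long burst.

**Calibration does not remove the cost.** Our lower bounds use only the number of widely separated points that a detector accepts. They therefore apply to arbitrary acceptance regions, including those obtained by recalibrating scores. The cost then appears as missed anomalies. In the instance above, place an anomaly uniformly on the outlying points. A successful order-blind detector misses it with probability at least $(1-\beta)/2$, whereas the oracle misses it with probability $1/J$.

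**Size of the thresholds.** For $\alpha=0.05$ and $\beta=0.10$, we have $\kappa\approx1.763$ and $I\approx0.0207$. The two thresholds differ by a factor of about 85 (Table 1). If $\alpha\to0$ with $\beta=2\alpha$, the short-stream threshold grows like $\alpha^{-1}\log R$, while the long-stream threshold does not change.

Table 1: Leading-order critical dwell times for $\alpha=0.05$ and $\beta=0.10$. Constants and logarithmic factors in the memory bounds are ignored.

| Imbalance $R$ | Short streams, $I^{-1}\log R$ | Long streams, $\kappa^{-1}\log R$ |
|---|---|---|
| $20$ | 145 | 1.7 |
| $10^3$ | 334 | 3.9 |
| $10^6$ | 669 | 7.8 |

## 5 RELATED WORK

**Normal references and calibration.** Anonymous (2027) bounds false-positive disparity across estimated support bins under a location-shift model, with the reference held fixed. Wilkinghoff & Tan (2026) analyze how local density normalization reduces score mismatch between domains. Chae et al. (2026) study how coverage-based selection affects memory contamination. Group-conditional and localized conformal methods calibrate a given score over specified groups or neighborhoods (Hore & Barber, 2025; Aldirawi & Guo, 2026). We are not aware of earlier matching bounds on the memory needed to protect hidden regimes.

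**Covering several groups.** Colorful $k$-center covers a prescribed fraction of each labeled group (Bandyapadhyay et al., 2019), which is the problem our oracle solves. Proportionally fair clustering (Chen et al., 2019) and distributionally robust learning (Hashimoto et al., 2018) protect unlabeled groups using only the pooled sample, so references built from them are subject to Theorem 1. Burst Admission borrows random admission from online facility location (Meyerson, 2001). Charging sampled inliers to optimal balls is standard for $k$-center with outliers (Ding et al., 2019).

**Grouped observations and polynomial methods.** Lee et al. (2023) use repeated measurements to control the second moment of conditional miscoverage, which is the closest precedent for our use of higher moments of the false-positive rate. Das et al. (2023) use batches for list-decodable regression. Both works observe the grouping. Unbiased polynomial estimation and moment-matching lower bounds are established tools (Tian et al., 2017; Wu & Yang, 2019). The recursive ordering of Chebyshev nodes comes from stable iterative solvers (Lebedev & Finogenov, 1971; Agarwal et al., 2021). Our additions are the sum-of-squares treatment of unobserved change points and the greedy analysis that turns signed weights into a near-optimal memory bound.

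## 6 CONCLUSION

The memory cost of Normal Support Imbalance depends on whether reference construction uses time. Without temporal order, it is at least linear in the imbalance ratio. With temporal order, it falls exponentially in the dwell time, at the large-deviation rate on short streams and at the Chebyshev rate on long ones. Both rates are optimal, and both are attained efficiently without regime labels or segmentation.

## A TRAINING AND INFERENCE PROCEDURES

Both algorithms start from $S=\emptyset$. At inference, a query $x$ raises an alarm when $d(x,S)>2r$. To meet a hard memory limit, an algorithm stops when it reaches that limit.

**Algorithm 1: Burst Admission.** Set $k=\max\{1,\lfloor\beta D\rfloor\}$ and $\eta=T_0/(2DT)\le1/(2D)$.

1. Mark each time $t\le T-D+1$ independently with probability $\eta$. A marked time is *active* if none of the preceding $D-1$ times is marked.
2. For each active $t$ in increasing order, inspect $X_t,\dots,X_{t+D-1}$. If $S$ rejects at least $k$ of them, add a uniformly chosen rejected window to $S$.

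**Algorithm 2: Chebyshev Selection.** Let $w=2m+1$ be the largest odd integer not exceeding $\min\{D,\lceil\kappa^{-1}\log R\rceil\}$. Take the nodes from Lemma 1 and set

$$a=\alpha+\frac{\beta-\alpha}{2w},\qquad \rho(q)=\begin{cases}1,&q\le a,\\ e^{\operatorname{arccosh}(2q/a-1)},&q\ge a,\end{cases}\qquad f(q)=\rho(q)^{2m},$$

$$H=(4/a)^{2m},\qquad\gamma=\frac{a-\alpha}{2w},\qquad\Gamma=\frac{\gamma f(\beta)}R,\qquad N=\Big\lceil\frac{128MH}\Gamma\Big\rceil.$$

1. Put each $X_t$ in the candidate set $\mathcal C$ independently with probability $N/T$.
2. While $\max_{c\in\mathcal C}\widehat G(c\mid S)\ge\Gamma/(2M)$, add a maximizer to $S$. An empty maximum is zero.

## B PROOFS AND ADDITIONAL THEORETICAL ANALYSIS

The *oracle balls* are the closed balls of radius $r$ around the points of $S^\star$.

### B.1 Ordering the Chebyshev Nodes

For $u,v\in[0,1]$ and $0\le i\le m$, define

$$z_i(u,v)=\prod_{l\le i}(x(u)-y_l)\prod_{l>i}(x(v)-y_l).$$

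**Lemma 1.** *There are nodes $y_1,\dots,y_m\in[-2,2]$ such that*

1. *$z_m(u,v)\ge\rho(u)^m$ whenever $u\ge a$;*
2. *$|z_i(u,v)|\le w^4\rho(\max\{u,v\})^m$ for all $i,u,v$.*

*Proof.* The case $m=0$ is immediate. Let $Q_k$ be the monic Chebyshev polynomial, defined by $Q_k(\zeta+\zeta^{-1})=\zeta^k+\zeta^{-k}$. Then $|Q_k(x(q))|\le2\rho(q)^k$ for $q\in[0,1]$, and $Q_k(x(q))\ge\rho(q)^k$ for $q\ge a$.

Since $Q_{2k}=Q_k^2-2$, every $c\in[-2,2]$ satisfies

$$Q_{2k}-c=\big(Q_k-\sqrt{2+c}\big)\big(Q_k+\sqrt{2+c}\big),$$

and both new constants lie in $[-2,2]$. Starting from $Q_{2^l}$ and splitting recursively gives a binary tree of depth $l$ whose leaves are linear factors. The product over any complete subtree with $k$ leaves has the form $Q_k-c$ with $|c|\le2$. Its absolute value at $x(q)$ is therefore at most $4\rho(q)^k$.

Write $m$ as a sum of distinct powers of two, take one tree for each power, and list all the roots of the leaf factors from left to right. The full product is a product of polynomials $Q_{2^l}$ of total degree $m$, which proves (1).

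Let $m$ have $b$ binary digits, so that $2^b\le2m$. There are at most $b$ trees. A cut after leaf $i$ passes through at most one of them, and divides it into at most $b$ complete subtrees, each lying on one side of the cut. Thus $z_i$ is a product of at most $2b$ subtree factors. Since $\rho$ is nondecreasing and $4^{2b}\le(2m)^4\le w^4$, this proves (2). □

### B.2 Positivity across Unobserved Change Points

Index the runs cyclically by $j$. Let $D_j$ be the length of run $j$, let $p_j=D_j/T$, and write $q_j=q_j(S)$ for the false-positive rate on that run. For deterministic $S$, define

$$W_j(S)=\frac1T\sum_{t\in\text{run }j}\mathbb E\,b_t(S).$$

Each factor in Eq. 3 has absolute value at most $4/a$. Hence $|b_t|\le H$ and $W_j\le Hp_j$. The weight $b_t(S)$ is independent of $X_t$, so for deterministic $S$ and $c$ the mean of Eq. 4 is

$$G(c\mid S)=\sum_jW_j(S)\big(q_j(S)-q_j(S\cup\{c\})\big). \tag{9}$$

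**Lemma 2.** *For every $S$ and $j$,*

$$\frac{p_j}{2w}f(q_j)\,\mathbb I[q_j\ge a]\ \le\ W_j(S)\ \le\ w^8\big(p_jf(q_j)+p_{j+1}f(q_{j+1})\big).$$

*In particular, $W_j(S)\ge0$.*

*Proof.* Write $z_i=z_i(q_j,q_{j+1})$. Suppose that run $j$ has exactly $e$ times after $t$. The first $\min\{e,2m\}$ indicators in $b_t$ belong to run $j$. The others belong to run $j+1$, because that run has length at least $w$. By independence,

$$\mathbb E\,b_t=\begin{cases}z_i^2,&e=2i\le2m,\\ z_{i-1}z_i,&e=2i-1<2m,\\ z_m^2,&e>2m.\end{cases}$$

Summing over $e=0,\dots,D_j-1$ gives

$$TW_j=\frac{z_0^2+z_m^2}2+\frac12\sum_{i=1}^m(z_{i-1}+z_i)^2+(D_j-w)z_m^2. \tag{10}$$

Thus $TW_j\ge(D_j-w+\frac12)z_m^2\ge D_jz_m^2/(2w)$, and Lemma 1(1) gives the lower bound.

For the upper bound, apply Lemma 1(2). The value $z_m$ does not depend on its second argument, so each term with $e\ge2m$ is at most $w^8f(q_j)$. Each of the other $2m\le D_{j+1}$ terms is at most $w^8(f(q_j)+f(q_{j+1}))$. □

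### B.3 Proof of the Upper Bound in Theorem 2

**Step 1: the candidates approximate the oracle.** Let $e_j$ be the probability that the regime of run $j$ assigns to the union of the oracle balls containing no candidate. Put $\bar e=\sum_jp_je_j$.

A ball with time-averaged probability $p$ contains no candidate with probability at most $e^{-Np}$. Since $pe^{-Np}\le1/N$, we have $\mathbb E\bar e\le M/N$. Two applications of Markov's inequality show that, with probability at least $7/8$,

$$H\bar e\le\Gamma/8\quad\text{and at most }16N\text{ times are selected}. \tag{11}$$

**Step 2: the gains are accurate.** Condition on the selected times and their windows, and assume Eq. 11. In the stream, replace the selected windows by independent copies, keeping $\mathcal C$ fixed. One window affects $\widehat G$ by at most $2Hw/T$, so the replacement changes every gain by at most $32NHw/T$.

On the modified stream, each gain has the mean in Eq. 9. Let $\varepsilon=\Gamma/(8M)$. By McDiarmid's inequality, a gain deviates from its mean by more than $\varepsilon/2$ with probability at most $2\exp(-T\varepsilon^2/(8H^2w^2))$. There are at most $4^{16N}$ pairs $(c,S)$ with $c\in\mathcal C$ and $S\subseteq\mathcal C$. So if $T\ge CN(1+Hw/\varepsilon)^2$, then with conditional probability at least $7/8$ the original gains satisfy

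$$|\widehat G(c\mid S)-G(c\mid S)|\le\Gamma/(8M)\quad\text{for all such pairs}. \tag{12}$$

We have $2m\le\kappa^{-1}\log R$, so $H\le R^C$. Also $1/\Gamma\le Cw^2R$. The condition on $T$ therefore follows from $T\ge CM^3R^C$. Eqs. 11 and 12 hold together with probability at least $3/4$, and we assume both from now on.

**Step 3: poor coverage forces a large gain.** Define

$$F(S)=\sum_jp_jf(q_j(S))\,\mathbb I[q_j(S)\ge a].$$

Form $S^\circ$ by taking one candidate from each oracle ball that contains one. By the triangle inequality, $S^\circ$ accepts those balls, so $q_j(S\cup S^\circ)\le\alpha+e_j$. A union bound gives

$$\sum_{c\in S^\circ}\big(q_j(S)-q_j(S\cup\{c\})\big)\ge q_j(S)-q_j(S\cup S^\circ)\ge(q_j(S)-\alpha)_+-e_j.$$

Multiply by $W_j(S)\in[0,Hp_j]$ and sum over $j$. Lemma 2 and Eq. 11 yield

$$M\max_{c\in\mathcal C}G(c\mid S)\ge\gamma F(S)-\Gamma/8. \tag{13}$$

**Step 4: the output is balanced.** At termination, Eq. 12 gives $M\max_cG(c\mid S)\le5\Gamma/8$. Eq. 13 then gives $\gamma F(S)<\Gamma$, that is, $F(S)<f(\beta)/R$. Since $f$ is nondecreasing and $\beta>a$,

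$$\sum_jp_j\,\mathbb I[q_j(S)\ge\beta]\le F(S)/f(\beta)<1/R.$$

This is Eq. 1.

**Step 5: the output is small.** Let $\emptyset=S_0\subset S_1\subset\cdots$ be the successive references, and let $G_u$ be the true gain of the point added to $S_u$. By Eq. 12,

$$G_u\ge\frac{3\Gamma}{8M},\qquad\max_cG(c\mid S_u)\le G_u+\frac{\Gamma}{4M}.$$

Together with Eq. 13, these give

$$\gamma F(S_u)\le MG_u+3\Gamma/8\le2MG_u. \tag{14}$$

Let $V_u=\sum_{v\ge u}G_v$ be the total gain still to come. The weights need not decrease as the reference grows, but their upper bound in Lemma 2 does. Moreover, each $q_j$ decreases by at most one in total. Hence $V_0\le H$ and

$$V_u\le2w^8\sum_jp_jf(q_j(S_u))\le2w^8(1+F(S_u))\le2w^8+AG_u,\qquad A=\frac{4w^8M}\gamma\ge1.$$

Since $V_{u+1}=V_u-G_u$, it follows that

$$V_{u+1}-2w^8\le(1-1/A)(V_u-2w^8).$$

After $\lceil A\log H\rceil$ steps, the remaining gain is at most $2w^8+1\le3w^8$. Each further step uses at least $3\Gamma/(8M)$ of it. Using $\gamma=(\beta-\alpha)/(4w^2)$ and $\log H\le Cw$, we obtain

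$$|S|\le\lceil A\log H\rceil+\frac{8w^8M}\Gamma\le CMw^{11}\Big(1+\frac R{f(\beta)}\Big).$$

The map $a\mapsto\operatorname{arccosh}(2\beta/a-1)$ is Lipschitz on $[\alpha,(\alpha+\beta)/2]$, and $2m(a-\alpha)\le1$. Thus $f(\beta)\ge e^{2m\kappa}/C$. Finally, $2m\ge\min\{D,\kappa^{-1}\log R\}-2$, so $R/f(\beta)\le C\max\{1,Re^{-\kappa D}\}$. This proves Eq. 6. □

### B.4 Proof of the Upper Bounds in Theorem 3

Call an admission *useful* if the stored window lies in an oracle ball. That ball is accepted from then on, so there are at most $M$ useful admissions.

**The output is balanced.** In each run $j$, fix $\lfloor D_j/D\rfloor\ge D_j/(2D)$ disjoint blocks of length $D$. For the starting time $t$ of such a block, let $\mathcal F_t$ contain the windows before $t$, together with the marks and selection coins of times at most $t-D$. Let $S(t)$ be the reference built from active times at most $t-D$. It is $\mathcal F_t$-measurable.

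Let $Y_t$ indicate that $t$ is active and produces a useful admission, and put $\pi_t=\mathbb E[Y_t\mid\mathcal F_t]$. The variable $Y_t$ is $\mathcal F_{t'}$-measurable for every later fixed starting time $t'$, since $t'\ge t+D$.

Suppose that $q_t(S(t))\ge\beta$. Given $\mathcal F_t$, three facts hold.

- Time $t$ is active with probability at least $\eta(1-\eta)^{D-1}\ge\eta/2$. In that case, the current reference is $S(t)$ and the block consists of fresh draws from $P_t$.
- The block has at least $k$ rejections with probability at least $\beta/2$. This is clear for $k=1$. Otherwise, it holds because every median of $\mathrm{Bin}(D,\beta)$ is at least $\lfloor\beta D\rfloor$ (Kaas & Buhrman, 1980).
- Given the rejected positions, the stored window has law $P_t$ conditioned on rejection. It is therefore useful with probability at least $1-\alpha/\beta$.

Hence $\pi_t\ge\eta(\beta-\alpha)/4$.

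False-positive rates only decrease as the reference grows. If the final reference is not balanced, then at least $T/(2DR)$ of the fixed blocks had $q_t(S(t))\ge\beta$. In that case,

$$\sum_t\pi_t\ge\frac{\eta(\beta-\alpha)T}{8DR}=2(M+3).$$

On the other hand, $\mathbb E[e^{-Y_t}\mid\mathcal F_t]\le e^{-\pi_t/2}$, so $\mathbb E\exp(\sum_t\pi_t/2-\sum_tY_t)\le1$. Since $\sum_tY_t\le M$, Markov's inequality bounds the failure probability by $e^{-3}<1/8$.

**The output is small.** Fix $1\le k'\le k$. Call a block *typical* if fewer than $k'$ of its windows lie outside the oracle balls. Given the block and the current reference, an admission from a typical block is useful with probability at least $(k-k'+1)/k$.

In any block, including one that straddles a change point, the number of windows outside the oracle balls is stochastically dominated by $\mathrm{Bin}(D,\alpha)$. The marks are independent of the windows. Therefore

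$$\mathbb E|S|\le\frac{Mk}{k-k'+1}+\eta T\Pr(\mathrm{Bin}(D,\alpha)\ge k'),\qquad\eta T\le CDMR. \tag{15}$$

The likelihood ratio of $D$ Bernoulli($\beta$) trials to $D$ Bernoulli($\alpha$) trials, at an outcome with $v$ successes, is

$$\exp\big(ID+\omega(v-\beta D)\big). \tag{16}$$

Consequently, $\Pr(\mathrm{Bin}(D,\alpha)\ge\beta D-1)\le e^{\omega-ID}$. Taking $k'=k$ in Eq. 15 bounds $\mathbb E|S|$ by the right side of Eq. 7.

Now suppose that $D\ge(1+\epsilon)I^{-1}\log R$. Choose $\beta'\in(\alpha,\beta)$ with $I'=\mathrm{KL}(\beta'\|\alpha)>I/(1+\epsilon)$, and take $k'=\max\{1,\lfloor\beta'D\rfloor\}$. The first term of Eq. 15 is at most $M\beta/(\beta-\beta')$. The second is at most $CMRDe^{-I'D}\le C_\epsilon MRe^{-ID/(1+\epsilon)}\le C_\epsilon M$.

In either case, limiting the memory to eight times the bound on $\mathbb E|S|$ adds at most $1/8$ to the failure probability. □

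### B.5 Proof of Theorem 1

All lower bounds use the points $x_i=5ri\in\mathbb R$, $i\ge0$. A reference of size $s$ accepts at most $s$ of them. Write $M'=M-1$.

Let $J=1+\lfloor\alpha(R/2-1)\rfloor\ge\alpha R/4$. Choose disjoint groups $\mathcal G_1,\dots,\mathcal G_J$ of $M'$ points each, none containing $x_0$, and draw $j$ uniformly from $\{1,\dots,J\}$.

The rare regime is uniform on $\mathcal G_j$. The dense regime spreads mass $1/(R/2-1)$ uniformly over each other group and puts the rest on $x_0$. Its mass outside $x_0$ is at most $\alpha$. Thus $\{x_0\}\cup\mathcal G_j$ is an oracle reference of size $M$.

Draw $K\sim\mathrm{Bin}(T,2/R)$. Run the dense regime for $T-K$ steps and then the rare regime for $K$ steps. By Chernoff's bound, both runs have length at least $T/R\ge D$, except with probability at most $2e^{-T/(4R)}<1/4$. So, with probability at least $1/2$, a successful rule accepts more than $(1-\beta)M'$ points of $\mathcal G_j$.

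After a uniform permutation, the stream is an i.i.d. sample from a law that gives mass $2/R$ to every group. This law does not depend on $j$. The output of an order-blind rule is therefore independent of $j$, and it accepts at most $s/J$ points of $\mathcal G_j$ in expectation. Hence $s\ge(1-\beta)M'J/2$. □

### B.6 Proof of the Lower Bound in Theorem 2

**A baseline bound.** Use $M$ distinct point masses, each for a run of length at least $\lfloor T/M\rfloor\ge\max\{D,T/(2M)\}$. Since $R\ge4$, a balanced reference rejects fewer than $M/2$ of them. Hence $\mathrm{Mem}\ge M/2$.

**Random schedules.** Here and in Appendix B.7, the stream consists of $n=\lfloor T/D\rfloor-1$ segments of length $D$ with independently drawn regimes, followed by one run of the point mass at $x_0$. The segment regimes have the form

$$B_{i,u}=(1-u)\delta_{x_0}+u\,\delta_{x_i}.$$

By Eq. 2, $nD\ge T/2$ and $n\ge16(M+3)R$. Suppose that each segment has some property with probability at least $4/R$. By Chernoff's bound, at least $2n/R$ segments have it, except with probability $e^{-n/(2R)}$. Thus

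$$\Pr(\text{these segments occupy fewer than }T/R\text{ times})\le e^{-8(M+3)}. \tag{17}$$

**Moment matching.** The polynomial $u\mapsto Q_D(4u/\alpha-2)/2$ takes the value $(-1)^l$ at $D+1$ nodes $u_l$, where $\alpha=u_0>\dots>u_D=0$. At $\beta$ it equals $\cosh(\kappa D)$. By Lagrange interpolation, every polynomial $g$ of degree at most $D$ satisfies

$$g(\beta)=\sum_l\ell_l\,g(u_l),\qquad\ell_l=\prod_{l'\ne l}\frac{\beta-u_{l'}}{u_l-u_{l'}}.$$

The coefficient $\ell_l$ has sign $(-1)^l$. Hence $\sum_l\ell_l=1$ and $\sum_l|\ell_l|=\cosh(\kappa D)$. Put $\Lambda=2/(1+\cosh\kappa D)\ge e^{-\kappa D}$. Then

$$\nu_0=\Lambda\sum_{l\text{ even}}\ell_l\,\delta_{u_l},\qquad\nu_1=\Lambda\Big(\delta_\beta+\sum_{l\text{ odd}}|\ell_l|\,\delta_{u_l}\Big)$$

are probability measures with the same first $D$ moments. The first is supported on $[0,\alpha]$, and the second gives mass $\Lambda$ to $\beta$.

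**Hiding the oracle.** Let $y=M'\Lambda R/8\ge MRe^{-\kappa D}/16$ and $J=\lfloor y\rfloor$. We show that $\mathrm{Mem}\ge y/8$. If $J<M'$, this follows from the baseline bound, so assume $J\ge M'$.

Draw a uniform subset $\mathcal A\subseteq\{1,\dots,J\}$ of size $M'$. For each segment, draw $i$ uniformly from $\{1,\dots,J\}$. Then draw $u\sim\nu_1$ if $i\in\mathcal A$ and $u\sim\nu_0$ otherwise, and use the regime $B_{i,u}$. Every resulting schedule is admissible, with $S^\star=\{x_0\}\cup\{x_i:i\in\mathcal A\}$.

Given $i$ and $u$, the probability of any segment outcome is a polynomial in $u$ of degree at most $D$. By moment matching, the stream is independent of $\mathcal A$. A rule with memory $s$ therefore accepts at most $sM'/J$ of the points indexed by $\mathcal A$ in expectation.

Fix $\mathcal A$ and a subset $\mathcal A'\subseteq\mathcal A$ with $|\mathcal A'|\ge M'/2$. A segment has $i\in\mathcal A'$ and $u=\beta$ with probability at least $M'\Lambda/(2J)\ge4/R$. By Eq. 17 and a union bound, with probability at least $3/4$ these segments occupy at least $T/R$ times for every such $\mathcal A'$ simultaneously.

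On that event, every balanced reference accepts more than $M'/2$ of the points indexed by $\mathcal A$. A successful rule therefore does so with probability at least $1/2$. Hence $sM'/J\ge M'/4$, and $s\ge J/4\ge y/8$. Averaging this bound with the baseline bound gives Eq. 5. □

### B.7 Proof of the Lower Bound in Theorem 3

Note that $h\ge1$ and $n\le hR$. Set

$$\sigma=\sqrt{\tfrac D2\log(64h)},\qquad E=e^{ID+\omega\sigma},\qquad J=\Big\lfloor\frac R{1024\,hE}\Big\rfloor.$$

If $J=0$, Eq. 8 follows from $\mathrm{Mem}\ge1$. Otherwise, consider the segment laws

$$\mu_0=\frac1J\sum_{i=1}^JB_{i,\alpha}^{\otimes D},\qquad\mu_j=\Big(1-\frac4R\Big)\mu_0+\frac4R\,B_{j,\beta}^{\otimes D},\quad1\le j\le J.$$

The schedules underlying $\mu_j$ are admissible with $S^\star=\{x_0,x_j\}$. By Eq. 17, a successful rule accepts $x_j$ with probability at least $3/4-1/16$ under $\mu_j^{\otimes n}$.

Let $B'_j$ be $B_{j,\beta}^{\otimes D}$ conditioned on at most $\beta D+\sigma$ occurrences of $x_j$. Define $\mu'_j$ as $\mu_j$ with $B'_j$ in place of $B_{j,\beta}^{\otimes D}$. By Hoeffding's inequality, the discarded event has probability at most $1/(64h)$. Therefore

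$$\mathrm{TV}\big(\mu_j^{\otimes n},(\mu'_j)^{\otimes n}\big)\le n\cdot\frac4R\cdot\frac1{64h}\le\frac1{16}.$$

Eq. 16 gives $dB'_j/d\mu_0\le2JE$. Consequently,

$$\mathrm{KL}\big((\mu'_j)^{\otimes n}\,\|\,\mu_0^{\otimes n}\big)\le n\,\chi^2(\mu'_j\|\mu_0)\le n\Big(\frac4R\Big)^22JE\le\frac1{32}.$$

By Pinsker's inequality, the corresponding total variation distance is at most $1/8$. Under the single law $\mu_0^{\otimes n}$, the rule thus accepts each of $x_1,\dots,x_J$ with probability at least $3/4-1/16-1/16-1/8=1/2$. Its memory is at least $J/2\ge R/(4096hE)$, which is Eq. 8. □

## C LIMITATIONS AND FUTURE WORK

Our model allows arbitrary regime schedules but assumes that windows are independent given the schedule. It idealizes well-separated windows and does not cover stride-one overlap. It also fixes the encoder and uses nearest-reference distance, whereas the detector of Anonymous (2027) averages several distances per channel. The rules take $r$, $M$ and $D$ as inputs. Admissibility does not distinguish a persistent fault in the training data from a normal regime.

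The bounds are worst-case. We have not optimized the exponent 11 in Eq. 6. The stream length required by Chebyshev Selection is polynomial, but its degree grows as $\alpha$ decreases with $\beta/\alpha$ fixed, so Burst Admission is the more plausible algorithm at benchmark scale. The optimal exponent for stream lengths between the two cases of Corollary 1 remains open.
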